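\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Common facets and decomposability of the Boolean polynomial polytope with multiple choice constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which hyperedges can occur together in a facet of the Boolean polynomial polytope with multiple choice constraints. For every hypergraph and all numbers of choices, we show that two hyperedges occur in a common facet if and only if no subset of a hyperedge splits one from the other. This yields a necessary and sufficient condition, testable in polynomial time, for the polytope to decompose into the polytopes of two given subhypergraphs. It completes the sufficient condition of Shao and Wu. It also decides every two-part decomposition of a Boolean quadric polytope, and of a multilinear polytope into downward-closed parts. The same criteria hold for $t$ hyperedges and $t$ parts if every block has at least $8^t$ choices, whatever the size and rank of the hypergraph. For $t\geq 3$ some lower bound on the number of choices is necessary, and it must grow with $t$.
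\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a partition of $[n]$ into \emph{blocks} of size at least two. Multiple choice polynomial programming is the problem
\begin{equation}
\max\bigg\{\sum_{J}a_J\prod_{i\in J}x_i\ \bigg|\ x\in\{0,1\}^n,\ \sum_{i\in I}x_i=1,\ \forall\, I\in V\bigg\}.
\end{equation}
A feasible point chooses one index from each block, so we identify the feasible region with $\mathcal{X}=\prod_{I\in V}I$. The monomials are organized by a hypergraph $H(V,E)$ whose hyperedges have at least two vertices. Write $\bar E=E\cup\{\{I\}\mid I\in V\}$. For $e\in\bar E$, let $\mathcal{J}^e$ consist of the sets formed by one index from each block of $e$, and let $\mathcal{J}^H=\bigcup_{e\in\bar E}\mathcal{J}^e$. For $x\in\mathcal{X}$ and $J\in\mathcal{J}^H$, put $w(x)_J=1$ if $x$ chooses every index of $J$, and $w(x)_J=0$ otherwise. Shao and Wu \cite{SW} introduced the polytope
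\begin{equation}
\MC^H=\conv\{w(x)\mid x\in\mathcal{X}\}.
\end{equation}
If all blocks have size two and $H$ is downward-closed, it is isomorphic to the multilinear polytope $\MP^H$ \cite{DK17}. For a graph, the latter is the Boolean quadric polytope \cite{Pad}.

Suppose $H$ is the union of subhypergraphs $H_k(V_k,E_k)$, $k\in[t]$. Let $\overline{\MC}^{H_k}$ be the set of vectors in $\mathbb{R}^{\mathcal{J}^H}$ whose coordinates indexed by $\mathcal{J}^{H_k}$ form a point of $\MC^{H_k}$. The polytope $\MC^H$ is \emph{decomposable} into $\MC^{H_1},\dots,\MC^{H_t}$ if
\begin{equation}
\label{eq:decomp}
\MC^H=\overline{\MC}^{H_1}\cap\dots\cap\overline{\MC}^{H_t}.
\end{equation}
In that case the parts can be convexified separately without loss. For $t=2$, Theorem~4.1 of \cite{SW} shows that $V_1\cap V_2\in\bar E_1\cap\bar E_2$ is sufficient. A converse requires facets that belong to none of the parts. This leads to the following question.
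\begin{quote}
\emph{Which hyperedges of $H$ occur together in a facet of $\MC^H$?}
\end{quote}

\subsection{Contributions of this work}

A \emph{subedge} of $H$ is a subset, possibly empty, of a member of $\bar E$. Let $\Delta$ be the family of subedges. Let $\Gamma$ be the graph on $V$ in which two vertices are adjacent if they lie in a common hyperedge. A subedge $p$ \emph{splits} subedges $p_1$ and $p_2$ if $p_1\setminus p$ and $p_2\setminus p$ are nonempty and lie in different components of $\Gamma[V\setminus p]$. A set $U\subseteq V$ is \emph{prime} if $\Gamma[U\setminus p]$ is connected or empty for every subedge $p$.

Since $\MC^H$ is not full-dimensional, a facet is induced by many inequalities $a\cdot w\leq\delta$. Its \emph{slack function} $x\mapsto\delta-a\cdot w(x)$ is nevertheless unique up to a positive factor. We say that the facet \emph{involves} a subedge $p$ if its slack function is not a sum of functions each of which ignores some block of $p$. If a facet involves a maximal hyperedge $e$, then every inequality inducing it uses a variable $w_J$ with $J\in\mathcal{J}^e$. For $\MP^H$, involving $p$ means that some monomial containing $p$ has a nonzero coefficient.

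The first contribution answers the question above.

\begin{theorem}[Common Facets]
\label{thm:facet}
Let $p_1,\dots,p_t$ be subedges of a hypergraph $H$. Suppose that $t=2$, or that $|I|\geq 8^t$ for all $I\in V$. Then the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some facet of $\MC^H$ involves all of $p_1,\dots,p_t$.
\item No subedge splits two of $p_1,\dots,p_t$.
\item The union $p_1\cup\dots\cup p_t$ is contained in a prime set.
\end{enumerate}
\end{theorem}

For $t=2$ there is no hypothesis on the hypergraph or the blocks. The statement is then an analogue for facets of Whitney's theorem that any two edges of a $2$-connected graph lie on a common cycle \cite{Whi}. Cycle inequalities do not suffice to prove it, even for graphs, because they induce facets only on chordless cycles (see Example~\ref{eg:wheel}). We instead build a valid inequality along a chain of separators, together with a linear relation among its tight points. The relation forces one of the facet inequalities that sum to it to involve both ends of the chain.

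The second contribution characterizes decomposability. Let $\Delta_k$ be the family of subedges of $H_k$.

\begin{theorem}[Decomposability]
\label{thm:decomp}
Let $H=H_1\cup\dots\cup H_t$. Suppose that $t=2$, or that $|I|\geq 8^t$ for all $I\in V$. Then Eq.~\eqref{eq:decomp} holds if and only if both of the following conditions hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every nonempty subedge $p$, the graph on $\{k\mid p\in\Delta_k\}$ that joins $k$ and $l$ whenever a member of $\bar E_k\cap\bar E_l$ contains $p$ is connected.
\item For every prime set $U$, there is a $k$ such that all subedges contained in $U$ belong to $\Delta_k$.
\end{enumerate}
\end{theorem}

Condition (a) accounts for the affine hull, and condition (b) for the facets. For $t=2$, condition (a) says that every nonempty intersection $e_1\cap e_2$ with $e_1\in\bar E_1$ and $e_2\in\bar E_2$ lies in a member of $\bar E_1\cap\bar E_2$. Decomposability into two parts therefore does not depend on the block sizes, and it can be tested in polynomial time (Remark~\ref{rem:alg}). For three or more parts it does depend on the block sizes. Example~\ref{eg:helly} shows that $8^t$ cannot be replaced by $\lfloor 1+\sqrt{t-2}\rfloor$ in either theorem.

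\subsection{Related works}

Padberg \cite{Pad} showed that the Boolean quadric polytope decomposes along a vertex or an edge. Del Pia and Khajavirad \cite{DK18} extended this to multilinear sets whose parts meet in a complete hypergraph. They also proved a converse in terms of the intersection alone: every non-complete hypergraph is the intersection of \emph{some} pair for which decomposition fails. That result does not decide a \emph{given} pair. Corollary~\ref{cor:MP} does so for all downward-closed pairs, including pairs that are not induced by their vertex sets. Further sufficient conditions for multilinear polytopes appear in \cite{DKacyclic}.

In statistics, $\MC^H$ is the marginal polytope of a hierarchical model. Gluing distributions along a common marginal goes back to Vorob'ev \cite{Vor}, and its consequence for facets is recorded in \cite{EFRS}. The implication (i)$\Rightarrow$(iii) of Theorem~\ref{thm:facet} and the sufficiency in Theorem~\ref{thm:decomp} are versions of this gluing argument. The new content is the opposite direction. Parity constructions such as that of \cite{AK} show that a cyclic hypergraph has some obstruction to gluing, but they do not prescribe the hyperedges that take part in it.

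Maximal prime sets are the pieces in the decomposition of a hypergraph by partial-edge separators \cite{MM}, a relative of the decomposition by clique separators \cite{Tar}. In Section~\ref{sec:relay} we move a separator across the neighborhood of one vertex, as in the enumeration of minimal separators \cite{KK}. The networks of Section~\ref{sec:network} borrow an idea from private message transmission \cite{DDWY}: a value can be shared among routes so that it is hidden from any observer who misses one route. We use signed measures in place of probability distributions, which keeps the number of choices bounded.

\subsection{Organization and convention}

Section~\ref{sec:basic} collects facts on slack functions and prime sets. Section~\ref{sec:relay} constructs the chain of separators, and Section~\ref{sec:network} turns it into inequalities and signed measures. Theorems~\ref{thm:facet} and \ref{thm:decomp} are proved in Sections~\ref{sec:proof1} and \ref{sec:proof2}. Section~\ref{sec:con} lists open questions. We use the following conventions.
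\begin{itemize}
\item Vertices of $H$ are also denoted by $a,b,u,v$ when their elements play no role. We write $S-v$ for $S\setminus\{v\}$, and $N(v)$ for the neighborhood of $v$ in $\Gamma$.
\item A \emph{literal} of a $0$-$1$ variable $y$ is $y$ or $1-y$. A conjunction is written as a product, and a disjunction with $\vee$.
\item A \emph{signed measure} $\nu$ on a finite set is a real function on that set, and $\langle g,\nu\rangle=\sum_y g(y)\nu(y)$. Its \emph{mass} is $\langle 1,\nu\rangle$. Its \emph{marginal} on a set of coordinates is obtained by summing over the other coordinates.
\end{itemize}

\section{Basic properties}
\label{sec:basic}

\subsection{Slack functions}

Every function $g$ on $\mathcal{X}$ has a unique orthogonal decomposition $g=\sum_{p\subseteq V}g^p$, where $g^p$ depends only on the blocks in $p$ and sums to zero over each of them. This is the usual analysis of variance decomposition. For a family $\Sigma$ closed under taking subsets, let $\cF(\Sigma)$ be the space of sums of functions that each depend only on one member of $\Sigma$. Then $g\in\cF(\Sigma)$ if and only if $g^p=0$ for all $p\notin\Sigma$. In particular, a facet with slack function $g$ involves $p$ if and only if $g^q\neq0$ for some $q\supseteq p$.

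Evaluation at the points $w(x)$ identifies the affine functions on $\aff\MC^H$ with $\cF(\Delta)$. Valid inequalities correspond to the pointed polyhedral cone
\[
\mathcal{C}=\{g\in\cF(\Delta)\mid g\geq0\},
\]
and facets correspond to its extreme rays. Thus every member of $\mathcal{C}$ is a sum of slack functions of facets. The constant function $1$ is interior to $\mathcal{C}$, so these slack functions span $\cF(\Delta)$.

\subsection{Prime sets}

\begin{lemma}
\label{lem:support}
The set $U$ of blocks on which the slack function $g$ of a facet depends is prime.
\end{lemma}

\begin{proof}
Otherwise there is a subedge $p\subseteq U$ and a partition of $U\setminus p$ into nonempty sets $U_1,U_2$ with no edge of $\Gamma$ between them. Every subedge in $U$ lies in $U_1\cup p$ or in $U_2\cup p$. Hence $g=g_1+g_2$, where $g_k\in\cF(\Delta)$ depends only on $U_k\cup p$. Let $h$ be the minimum of $g_1$ over the choices in $U_1$. It depends only on $p$, so both $g_1-h$ and $g_2+h$ belong to $\mathcal{C}$. Their sum is $g$, so one of them is a positive multiple of $g$. But the first ignores $U_2$ and the second ignores $U_1$, a contradiction.
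\end{proof}

\begin{lemma}
\label{lem:prime}
Conditions \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:facet} are equivalent.
\end{lemma}

\begin{proof}
Clearly (iii) implies (ii). Assume (ii), and choose a minimal set $U\supseteq p_1\cup\dots\cup p_t$ such that no subedge splits two of the $p_j$ in $\Gamma[U]$. Suppose $\Gamma[U\setminus p]$ is disconnected for a subedge $p\subseteq U$. Then a single component $D$ contains all the sets $p_j\setminus p$. Put $U'=D\cup p\subsetneq U$. A path in $\Gamma[U]$ with both ends in $U'$ can leave and re-enter $U'$ only through the clique $p$. It can therefore be shortened to a path in $\Gamma[U']$ on a subset of its vertices. So no subedge splits two of the $p_j$ in $\Gamma[U']$, contrary to minimality.
\end{proof}

\section{Relays}
\label{sec:relay}

In this section and the next, $U$ is a prime set, and $e\neq e'$ are maximal among the subedges contained in $U$. Let
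\[
\Delta_0=\{p\in\Delta\mid p\subseteq U\}\setminus\{e,e'\}.
\]
This family is closed under taking subsets. A member of $\Delta_0$ contains neither $e$ nor $e'$. Since $U$ is prime, it follows that
\begin{equation}
\label{eq:nosep}
\text{no member of $\Delta_0$ meets every path from $e$ to $e'$ in $\Gamma[U]$.}
\end{equation}
Paths with a single vertex are allowed here.

\begin{definition}
A \emph{relay} is a sequence $e=K_0,K_1,\dots,K_m=e'$ of subsets of $U$ with the following properties, where $A_i=K_{i-1}\setminus K_i$ and $B_i=K_i\setminus K_{i-1}$.
\begin{enumerate}[label=(R\arabic*)]
\item For each vertex $v$, the indices $i$ with $v\in K_i$ are consecutive.
\item The sets $A_i$ and $B_i$ are nonempty, and every vertex of $A_i$ is adjacent to every vertex of $B_i$.
\item If $j>i$, then no vertex of $A_i$ is adjacent to a vertex of $B_j$.
\item No $K_i$ belongs to $\Delta_0$.
\end{enumerate}
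A \emph{strand} is a sequence $v_0,\dots,v_m$ with $v_i\in K_i$ such that, for each $i\geq1$, either $v_{i-1}=v_i$ or $(v_{i-1},v_i)\in A_i\times B_i$.
\end{definition}

\begin{lemma}
\label{lem:relay}
A relay exists.
\end{lemma}

\begin{proof}
For $W\subseteq U$, let $\rho(W)$ be the union of the components of $\Gamma[W]$ that meet $e'$. For $R\subseteq U\setminus e$, let $K(R)$ be the set of vertices of $U\setminus R$ that belong to $e'$ or have a neighbor in $R$. Every path from $e$ to $e'$ in $\Gamma[U]$ meets $K(R)$, so $K(R)\notin\Delta_0$ by \eqref{eq:nosep}.

We construct sets $R_0\supsetneq R_1\supsetneq\cdots$ with $\rho(R_i)=R_i$, and put $K_i=K(R_i)$. Then (R4) holds. Start with $R_0=\rho(U\setminus e)$. We have $K_0\subseteq e$, and so $K_0=e$. If $K_{i-1}\subseteq e'$, then likewise $K_{i-1}=e'$, and we stop. Otherwise let $R_i$ be an inclusionwise maximal one among the sets
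\begin{equation}
\label{eq:push}
\rho\big(R_{i-1}\setminus N(a)\big),\qquad a\in K_{i-1}\setminus e'.
\end{equation}
Each such $a$ has a neighbor in $R_{i-1}$, so $R_i\subsetneq R_{i-1}$ and the process terminates.

By definition, $K_i\cup R_i\subseteq K_{i-1}\cup R_{i-1}$. Hence $B_i=K_i\cap R_{i-1}$, and a vertex of $A_i$ never reappears. This proves (R1). The set $A_i$ consists of the vertices of $K_{i-1}\setminus e'$ with no neighbor in $R_i$. Since $B_j\subseteq R_i$ for $j>i$, we obtain (R3).

It remains to prove (R2). The vertex that defines $R_i$ lies in $A_i$. To see that $B_i\neq\varnothing$, take a path in $\Gamma[R_{i-1}]$ from $R_{i-1}\setminus R_i$ to $e'$. Its last vertex outside $R_i$ lies in $B_i$. Now let $a\in A_i$ and $b\in B_i$. The set \eqref{eq:push} for $a$ contains $R_i$, so it equals $R_i$ by maximality. The vertex $b\in R_{i-1}$ belongs to $e'$ or has a neighbor in $R_i$. If $b\notin N(a)$, it would therefore lie in $\rho(R_{i-1}\setminus N(a))=R_i$, which is false. So $a$ and $b$ are adjacent.
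\end{proof}

\begin{lemma}
\label{lem:strand}
In any relay, every $p\in\Delta_0$ is disjoint from some strand.
\end{lemma}

\begin{proof}
Let $i$ be the least index with $p\cap A_i\neq\varnothing$, or $i=m$ if there is none. Then $p$ misses $A_j$ for $j<i$. Since $p$ is a clique, (R3) shows that it misses $B_j$ for $j>i$. By (R4), we can pick $v_{i-1}\in K_{i-1}\setminus p$ and $v_i\in K_i\setminus p$. If one of them lies in $K_{i-1}\cap K_i$, use it for both. Extend the sequence forward, moving to any vertex of $B_j$ when the current vertex lies in $A_j$. Extend it backward in the symmetric way. The resulting strand avoids $p$.
\end{proof}

The intermediate sets $K_i$ are not subedges, and neither need their proper subsets be. The next lemma shows that a smallest relay has enough subedges of the form $K_i-v$ for our purposes.

\begin{lemma}
\label{lem:partition}
There is a relay with partitions $\cQ_i$ $(0\leq i\leq m)$ and $\cQ_i^+$ $(0\leq i<m)$ of its sets $K_i$ such that the following hold.
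\begin{enumerate}[label=\textup{(Q\arabic*)}]
\item All parts of $\cQ_0$ and of $\cQ_m$ are singletons.
\item $\cQ_i$ arises from $\cQ_i^+$ by breaking some parts of size at least two into singletons. Each broken part has a vertex $v$, called its \emph{pivot}, with $K_i-v\in\Delta_0$.
\item If $B_i=\{b\}$, then $\cQ_{i-1}^+$ arises from $\cQ_i$ by replacing $b$, inside its part, with the vertices of $A_i$. If $|B_i|\geq2$, then the vertices of $B_i$ are singletons of $\cQ_i$, and $\cQ_{i-1}^+$ arises by replacing these singletons with the one part $A_i$.
\end{enumerate}
Moreover, each vertex belongs to a broken part for at most one index $i$.
\end{lemma}

\begin{proof}
Take a relay for which $|K_0\cup\dots\cup K_m|$ is least. Call a part \emph{large} if it has at least two vertices. Starting from the singleton partition $\cQ_m$, define the partitions backward by (Q3) and (Q2), always breaking every large part that has a possible pivot. Thus
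\begin{equation}
\label{eq:large}
K_j-v\notin\Delta_0\quad\text{whenever $v$ lies in a large part of $\cQ_j$.}
\end{equation}
Since $e-v\in\Delta_0$ for all $v\in e$, this gives (Q1), provided that the construction can be completed.

The construction can fail only at an index $i$ where $|B_i|\geq2$ and some $v_i\in B_i$ lies in a large part of $\cQ_i$. Suppose this happens, and follow $v_i$ forward through the partitions already defined. Assume that $v_j$ lies in a large part $Q$ of $\cQ_j$. Then $j<m$, and $Q$ is also a part of $\cQ_j^+$. There are three cases.
\begin{itemize}
\item If $v_j\notin A_{j+1}$, put $v_{j+1}=v_j$.
\item If $A_{j+1}=\{v_j\}$, then $A_{j+1}\neq Q$. By (Q3), $B_{j+1}$ has a single vertex, which we call $v_{j+1}$.
\item If $v_j\in A_{j+1}$ and $|A_{j+1}|\geq2$, stop.
\end{itemize}
In the first two cases, (Q3) shows that $v_{j+1}$ lies in a large part of $\cQ_{j+1}$. So we stop at some index $l<m$.

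Delete $v_j$ from $K_j$ for $i\leq j\leq l$. These vertices then disappear from the whole sequence, while $K_0$ and $K_m$ are unchanged. Each step in the second case now joins two equal sets, and we drop one of them. The sets $B_i$ and $A_{l+1}$ lose one vertex each and remain nonempty. The other sets $A_j$ and $B_j$ do not change. So (R1)--(R3) are preserved, and (R4) is preserved by \eqref{eq:large}. We have obtained a relay with fewer vertices, a contradiction.

Finally, a vertex in a large part of $\cQ_i^+$ stays in large parts at all later indices until it leaves the relay, as in the first case above. It therefore lies in no broken part at a later index.
\end{proof}

We fix such a relay and such partitions for the next section.

\section{Networks and valid inequalities}
\label{sec:network}

\subsection{A signed measure on a network}

A \emph{network} consists of a finite set of $0$-$1$ variables, called \emph{wires}, and a sequence of \emph{gates}. Each gate has a nonempty set of input wires and a nonempty set of output wires. A wire is an output of at most one gate and an input of at most one gate. If it is both, the former gate comes strictly earlier. A \emph{source} is a wire that is not an output, and a \emph{sink} is a wire that is not an input. A \emph{route} is a sequence of wires from a source to a sink in which consecutive wires are an input and an output of one gate.

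Gate $j$ carries a function $\alpha_j$ of its inputs and a function $\beta_j$ of its outputs. Each of them is a conjunction or a disjunction containing one literal of every wire concerned. An assignment $y$ of the wires is \emph{balanced} if $\alpha_j(y)=\beta_j(y)$ for all $j$. For a set $S$ of wires, let $\chi_S(y)=\prod_{s\in S}(-1)^{y_s}$.

\begin{lemma}
\label{lem:measure}
Let $S$ be the set of sources of a network. There is a signed measure $\nu$, supported on the balanced assignments, whose marginal on $S$ is $\chi_S$ and whose marginal is zero on every set of wires that is disjoint from some route.
\end{lemma}

\begin{proof}
Let $O_j$ be the set of outputs of gate $j$. One of the subsets $\{\beta_j=0\}$ and $\{\beta_j=1\}$ of $\{0,1\}^{O_j}$ is a single point. So the restrictions of $\chi_{O_j}$ to these two sets have masses $1$ and $-1$ in some order. Dividing by the masses gives signed measures $\tau^j_0$ and $\tau^j_1$ of mass one, where $\tau^j_r$ is supported on $\{\beta_j=r\}$ and $\tau^j_1-\tau^j_0=\pm\chi_{O_j}$. Define
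\[
\nu(y)=\chi_S(y)\prod_j\tau^j_{\alpha_j(y)}(y_{O_j}).
\]
Its support is balanced. Summing over the outputs of the gates, from the last gate to the first, leaves $\chi_S$.

Now fix a route and the values of all wires off the route. We sum over the wires of the route, starting at its sink. If the sink is an output of gate $j$, it occurs only in the $j$th factor. Since $\tau^j_1-\tau^j_0=\pm\chi_{O_j}$, the sum of that factor over the sink does not depend on $\alpha_j(y)$. The preceding wire of the route then occurs in only one factor, and we repeat the argument. At the end, the source of the route occurs only in $\chi_S$, and summing over it gives zero.
\end{proof}

\subsection{From wires to facets}

From now on, each wire is located at a vertex of $U$. A function of the wires is \emph{local on $p$} if it depends only on the wires located in $p$. It is \emph{admissible} if it is a sum of functions that are local on subedges contained in $U$.

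\begin{lemma}
\label{lem:transfer}
Suppose that each block $I$ holds at most $\log_2|I|$ wires. Then every nonnegative admissible function is a sum of nonnegative functions $g$ with the following property: for some facet $F_g$ of $\MC^H$, the function $g$ is a sum of functions that are local on subedges in $U$ involved in $F_g$.
\end{lemma}

\begin{proof}
Map each block onto the set of assignments of its wires, and choose a right inverse of this map. Together these give a map $\pi$ from $\mathcal{X}$ to the assignments of all wires, with a right inverse $\iota$. If $G\geq0$ is admissible, then $G\circ\pi\in\mathcal{C}$. So $G\circ\pi$ is a sum of slack functions $\tilde g$ of facets, and $G$ is the sum of the functions $g=\tilde g\circ\iota$. If $\tilde g^q\neq0$, then $\tilde g^q\circ\iota$ is local on the subedge $q\cap U$, and the facet involves $q\cap U$.
\end{proof}

\subsection{Two networks along a relay}

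The first network needs only two choices in each block.

\begin{proposition}
\label{prop:binary}
Place one wire $y_v$ at each vertex $v$ of the relay. There are an admissible function $G\geq0$ and a signed measure $\nu$ with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item The monomial $\prod_{v\in e}y_v$ has coefficient $\pm1$ in the multilinear expansion of $G$.
\item $G$ vanishes on the support of $\nu$.
\item The marginal of $\nu$ is $\chi_e$ on the wires in $e$, and is zero on the wires in any $p\in\Delta_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Pass through the partitions in the order $\cQ_m,\cQ_{m-1}^+,\cQ_{m-1},\dots,\cQ_0$, keeping a literal $\ell_u$ for each current vertex $u$. When $u$ first appears, let $\ell_u=y_u$. When a part is broken, negate the literals of all its vertices except the pivot. With each partition associate the function
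\[
\prod_{Q}\ \bigvee_{u\in Q}\ell_u,
\]
where $Q$ runs over its parts. Denote this function by $\varphi_i$ for $\cQ_i$, and by $\varphi_i^+$ for $\cQ_i^+$.

For a part $Q$ with pivot $v$, the literals before breaking satisfy
\[
\bigvee_{u\in Q}\ell_u-\ell_v\prod_{u\in Q-v}(1-\ell_u)=\bigvee_{u\in Q-v}\ell_u .
\]
So breaking $Q$ changes the associated function by a function that is local on $K_i-v\in\Delta_0$. Breaking the parts one at a time, we see that $\varphi_i^+-\varphi_i$ is a sum of functions that are local on members of $\Delta_0$.

Let gate $i$ have the wires in $A_i$ as inputs and the wires in $B_i$ as outputs. Using the literals $\ell_b$ attached to $\cQ_i$, put
\[
\alpha_i=\bigvee_{a\in A_i}y_a,\qquad
\beta_i=\prod_{b\in B_i}\ell_b,\qquad
P_i=\sum_{a\in A_i}\sum_{b\in B_i}y_a(1-\ell_b).
\]
By (Q3), $\varphi_{i-1}^+$ is a nondecreasing expression in $\alpha_i$, and substituting $\beta_i$ for $\alpha_i$ turns it into $\varphi_i$. Thus $\varphi_i-\varphi_{i-1}^+=-1$ only if $\alpha_i=1$ and $\beta_i=0$, and in that case $P_i\geq1$. If $\alpha_i=\beta_i$, then $\varphi_i=\varphi_{i-1}^+$ and $P_i=0$. Hence
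\begin{equation}
\label{eq:G}
G=\sum_{i=1}^m\big(\varphi_i-\varphi_{i-1}^++P_i\big)
=\varphi_m-\varphi_0-\sum_{i=0}^{m-1}(\varphi_i^+-\varphi_i)+\sum_{i=1}^mP_i
\end{equation}
is nonnegative and vanishes on all balanced assignments.

A pair $\{a,b\}$ with $a\in A_i$ and $b\in B_i$ is a subedge by (R2). It belongs to $\Delta_0$, because $b\notin e$ and $a\notin e'$. By (Q1), $\varphi_0$ and $\varphi_m$ are products of literals over $e$ and $e'$, respectively. The right side of Eq.~\eqref{eq:G} now shows that $G$ is admissible and satisfies (1). The sources of the network are the wires in $e$, and every strand gives a route. Lemmas~\ref{lem:strand} and \ref{lem:measure} give (2) and (3).
\end{proof}

\begin{example}
\label{eg:wheel}
Let $H$ be the wheel with hub $0$ and rim $1,2,3,4$. The spokes $e=\{0,1\}$ and $e'=\{0,3\}$ lie on no common chordless cycle. The sequence $\{0,1\},\{0,2,4\},\{0,3\}$ is a relay, and the part $\{2,4\}$ can be broken with pivot $4$. Then $\varphi_2=y_0y_3$, $\varphi_1^+=y_0(y_2\vee y_4)$, $\varphi_1=y_0(1-y_2)y_4$ and $\varphi_0^+=\varphi_0=y_0y_1$. Eq.~\eqref{eq:G} gives
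\[
G=y_0(y_3-y_1-y_2)+y_1y_2+y_1(1-y_4)+(y_2+y_4)(1-y_3)\geq0 .
\]
\end{example}

In Proposition~\ref{prop:binary}, the functions $\varphi_0$ and $\varphi_m$ may differ at a balanced assignment. To combine several relays, we need the two ends to agree exactly. Three wires per vertex suffice.

\begin{proposition}
\label{prop:channel}
One can place at most three wires at each vertex of $U$ so that the following objects exist: $0$-$1$ functions $s$ and $s'$ that are local on $e$ and $e'$, respectively; an admissible function $P$ with nonnegative integer values; and signed measures $\sigma_0,\sigma_1$ of mass one. They satisfy the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $P=0$, then $s\leq s'$.
\item On the support of $\sigma_r$, we have $P=0$ and $s=s'=r$.
\item For every $p\in\Delta_0$, the measures $\sigma_0$ and $\sigma_1$ have the same marginal on the wires in $p$.
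\end{enumerate}
\end{proposition}

\begin{proof}
We build a network by passing through $\cQ_0,\cQ_0^+,\cQ_1,\dots,\cQ_m$. Each wire is red or blue, and is \emph{live} until it becomes an input. At every stage, the live wires lie in the current set $K_i$. Each vertex of that set holds at least one live wire, and at most one of each color. Start with one red wire at each vertex of $e$, and with $P=0$.

\emph{From $\cQ_i$ to $\cQ_i^+$.} For each broken part $Q$ with pivot $v$, add two gates. The first takes the live wires at $v$ and outputs one red wire at $v$. The second takes the live wires in $Q-v$ and outputs one blue wire at each vertex of $Q-v$. In both gates, $\alpha$ is the conjunction of the inputs and $\beta$ is the disjunction of the outputs. Add $\alpha(1-\beta)$ to $P$ for each gate. These terms are local on $\{v\}$ and on $Q-v\subseteq K_i-v$, which are subedges.

\emph{From $\cQ_{i-1}^+$ to $\cQ_i$.} For each color that is live in $A_i$, add one gate. It takes the live wires of that color in $A_i$ and outputs one wire of that color at each vertex of $B_i$. Now $\alpha$ is the disjunction of the inputs and $\beta$ is the conjunction of the outputs. Add $y(1-y')$ to $P$ for each input $y$ and each output $y'$. These terms are admissible by (R2).

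A vertex receives at most two wires when it enters the relay. By the last assertion of Lemma~\ref{lem:partition}, it receives at most one more. If $P=0$, then $\alpha\leq\beta$ at every gate. At a balanced assignment, $P=0$.

Let $s$ be the product of the sources and $s'$ the product of the sinks. At each stage, form the disjunction of the live wires of one color in one part, and let $\psi$ be the product of all nonempty disjunctions of this kind. By (Q1), $\psi=s$ at the start and $\psi=s'$ at the end. By (Q2) and (Q3), each passage changes $\psi$ by substituting $\beta$ for $\alpha$, for each new gate, in a nondecreasing expression. This proves (1), and shows that $s=s'$ at balanced assignments.

Take $\nu$ from Lemma~\ref{lem:measure}. Its restrictions to $\{s=0\}$ and $\{s=1\}$ have masses $1$ and $-1$ in some order. Divide them by their masses to get $\sigma_0$ and $\sigma_1$. Then (2) holds, and $\sigma_1-\sigma_0=\pm\nu$.

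Every strand carries a route. Indeed, a gate of the first kind has an output at each vertex where it has an input, and a gate of the second kind has an output at every vertex of $B_i$. Lemmas~\ref{lem:strand} and \ref{lem:measure} now give (3).
\end{proof}

\section{Proof of Theorem~\ref{thm:facet}}
\label{sec:proof1}

\begin{proof}[Proof of Theorem~\ref{thm:facet}]
The slack function of a facet depends on every block of every subedge that the facet involves. So (i) implies (iii) by Lemma~\ref{lem:support}. By Lemma~\ref{lem:prime}, it remains to show that (iii) implies (i).

Let $U$ be a prime set containing all the $p_j$. Enlarge each $p_j$ to a subedge $e_j$ that is maximal in $U$. A facet involving $e_j$ also involves $p_j$. After discarding repetitions and decreasing $t$, we may assume that $e_1,\dots,e_t$ are distinct. If $t=1$, the claim holds because the slack functions of facets span $\cF(\Delta)$.

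\medskip
\emph{Case 1: $t=2$.} Apply Proposition~\ref{prop:binary} with $e=e_1$ and $e'=e_2$. Every block has at least two elements, so Lemma~\ref{lem:transfer} applies to $G$. For a summand $g$, let $c$ and $c'$ be the coefficients of $\prod_{v\in e}y_v$ and $\prod_{v\in e'}y_v$. By property (1), we can choose $g$ with $c\neq0$.

Since $0\leq g\leq G$, the function $g$ vanishes on the support of $\nu$. All its other monomials are indexed by members of $\Delta_0$. Property (3) therefore gives
\[
0=\langle g,\nu\rangle=(-1)^{|e|}c+c'\Big\langle\prod_{v\in e'}y_v,\ \nu\Big\rangle .
\]
Hence $c'\neq0$ as well, and $F_g$ involves both $e$ and $e'$.

\medskip
\emph{Case 2: $t\geq3$.} Read indices modulo $t$. Apply Proposition~\ref{prop:channel} to each pair $(e_j,e_{j+1})$, using separate wires, and denote the resulting objects by $s_j,s'_j,P_j,\sigma^j_0,\sigma^j_1$. Each block holds at most $3t$ wires and has at least $2^{3t}$ elements. Both $s'_{j-1}$ and $s_j$ are local on $e_j$, so the function
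\[
G=\sum_{j=2}^ts'_{j-1}(1-s_j)-s_1(1-s'_t)+\sum_{j=1}^tP_j
\]
is admissible.

It can be negative only if all $P_j$ vanish, $s_1=1$ and $s'_t=0$. In that situation $s_t=0$, so there is a $j\geq2$ with $s_{j-1}=1$ and $s_j=0$. Then $s'_{j-1}=1$, and the first sum is at least one. Thus $G\geq0$, and Lemma~\ref{lem:transfer} applies.

For $r\in\{0,1\}^t$, let $\sigma_r=\sigma^1_{r_1}\otimes\dots\otimes\sigma^t_{r_t}$, and put $\hat g(r)=\langle g,\sigma_r\rangle$ for any function $g$ of the wires. On the support of $\sigma_r$, the function $G$ has the constant value
\begin{equation}
\label{eq:cycle}
\hat G(r)=\sum_{j=2}^tr_{j-1}(1-r_j)-r_1(1-r_t).
\end{equation}
This is the slack of a cycle inequality \cite{Pad}. It is zero whenever the sequence $r_1,\dots,r_t$ is monotone. So every summand $g$ of $G$ satisfies $\hat g(r)=0$ for all monotone $r$.

If a function $h$ is local on a subedge $p\subseteq U$, then $\hat h$ does not depend on $r_j$ unless $p\in\{e_j,e_{j+1}\}$, by property (3) of Proposition~\ref{prop:channel}. Consequently, every summand satisfies
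\[
\hat g(r)=d+\sum_{j=1}^tb_jr_j+\sum_{j=1}^tc_jr_{j-1}r_j,
\]
where $c_j=0$ unless $F_g$ involves $e_j$. The $t$ quadratic monomials are distinct because $t\geq3$. By Eq.~\eqref{eq:cycle}, we can choose a summand with $c_1\neq0$.

For $1<j<t$, the sequences $(1,\dots,1,r_j,0,\dots,0)$ and $(0,\dots,0,r_j,1,\dots,1)$ are monotone for both values of $r_j$. Hence $b_j+c_j=0$ and $b_j+c_{j+1}=0$. In the same way, $(r_1,0,\dots,0)$ and $(r_1,1,\dots,1)$ give $b_1=0$ and $b_1+c_1+c_2=0$. So $c_2=\dots=c_t=-c_1\neq0$, and $F_g$ involves all of $e_1,\dots,e_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:decomp}}
\label{sec:proof2}

A vector $w$ belongs to $\overline{\MC}^{H_k}$ exactly when there is a probability distribution $\mu_k$ on $\mathcal{X}$ whose marginal on each $e\in\bar E_k$ is the table $(w_J)_{J\in\mathcal{J}^e}$. In particular, the left side of Eq.~\eqref{eq:decomp} is always contained in the right side.

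\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
\emph{Necessity.} Suppose (a) fails for $p$, and let $T$ be one component of the graph in (a). For each $I\in p$, choose a nonzero function $h_I:I\to[-1,1]$ with sum zero. Let $\mu$ be the uniform distribution on $\mathcal{X}$, and let $\mu'=(1+\prod_{I\in p}h_I)\mu$. These distributions have different marginals on $p$, and equal marginals on every set that does not contain $p$.

Define the tables of $w$ on $\bar E_k$ by $\mu'$ if $k\in T$, and by $\mu$ otherwise. This is consistent, since no member of $\bar E_k\cap\bar E_l$ with $k\in T$ and $l\notin T$ contains $p$. The vector $w$ lies in the right side of Eq.~\eqref{eq:decomp}. Two of its tables have different marginals on $p$, so $w\notin\MC^H$.

Next suppose (b) fails for a prime set $U$. For each $k$, choose a subedge $p_k\subseteq U$ with $p_k\notin\Delta_k$. By Theorem~\ref{thm:facet}, some facet $F$ involves all the $p_k$. If Eq.~\eqref{eq:decomp} held, linear descriptions of the polytopes $\MC^{H_k}$ would together describe $\MC^H$. One of their inequalities, say one for $\MC^{H_k}$, would induce $F$. Its slack function lies in $\cF(\Delta_k)$, so $F$ would not involve $p_k$. This is a contradiction.

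\medskip
\emph{Sufficiency.} Let $w$ lie in the right side of Eq.~\eqref{eq:decomp}, with distributions $\mu_1,\dots,\mu_t$ as above. The component $\mu_k^p$ is determined by the marginal of $\mu_k$ on any set containing $p$. By (a), it is the same function $\mu^p$ for all $k$ with $p\in\Delta_k$. This also holds for $p=\varnothing$, since all $\mu_k$ have mass one.

Put $\mu=\sum_{p\in\Delta}\mu^p$. By orthogonality,
\[
\langle g,\mu\rangle=\langle g,\mu_k\rangle,\qquad\forall\, g\in\cF(\Delta_k),\ k\in[t].
\]
It follows that $\mu$ has mass one and that $w=\sum_x\mu(x)w(x)$. So $w\in\aff\MC^H$.

Let $g$ be the slack function of a facet. By Lemma~\ref{lem:support} and (b), we have $g\in\cF(\Delta_k)$ for some $k$. The slack of this facet at $w$ is $\langle g,\mu\rangle=\langle g,\mu_k\rangle\geq0$. Hence $w\in\MC^H$.
\end{proof}

Recall that $H$ is downward-closed if all its nonempty subedges belong to $\bar E$. The polytope $\MP^H$ is the convex hull of the vectors $(\prod_{I\in e}z_I)_{e\in\bar E}$ with $z\in\{0,1\}^V$. Its decomposability is defined as in Eq.~\eqref{eq:decomp}.

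\begin{corollary}
\label{cor:MP}
Let $H=H_1\cup H_2$, where $H_1$ and $H_2$ are downward-closed. Then $\MP^H$ is decomposable into $\MP^{H_1}$ and $\MP^{H_2}$ if and only if, for every prime set $U$, the members of $\bar E$ contained in $U$ all belong to $\bar E_1$ or all belong to $\bar E_2$.
\end{corollary}

\begin{proof}
Take blocks of size two. The table on $e$ and the monomials indexed by the nonempty subsets of $e$ determine each other by inclusion--exclusion. These formulas are the same for $H$, $H_1$ and $H_2$, so they identify the two sides of Eq.~\eqref{eq:decomp} with their multilinear counterparts. Condition (a) holds, because a nonempty member of $\Delta_1\cap\Delta_2$ belongs to $\bar E_1\cap\bar E_2$. The stated condition is (b).
\end{proof}

For example, the vertex set of a $3$-connected graph is prime. Any two of its edges therefore have nonzero coefficients in a common facet of its Boolean quadric polytope, and this polytope never decomposes into those of two proper subgraphs.

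\begin{remark}
\label{rem:alg}
For $t=2$, both conditions can be tested in time polynomial in $|V|+|E|$. This is immediate for (a).

For (b), observe that $U$ fails to be prime if and only if there are $e\in\bar E$ and a component $D$ of $\Gamma[U\setminus e]$ with $D\cup p\neq U$, where $p\subseteq e$ is the set of neighbors of $D$ in $U\setminus D$. Indeed, such a $p$ disconnects $U$. Conversely, if a subset of $e$ disconnects $U$, then one of the resulting components misses the clique $e$ and can serve as $D$.

Starting from $V$, repeatedly replace a non-prime set $U$ by $D\cup p$ and $U\setminus D$. Every prime subset of $U$ lies in one of these two sets. No nonadjacent pair of vertices lies in both, and some nonadjacent pair of $U$ lies in neither. So there are at most $\binom{|V|}{2}$ replacements, and it suffices to test (b) on the final sets.
\end{remark}

The hypothesis on the block sizes cannot be dropped when $t\geq3$.

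\begin{example}
\label{eg:helly}
Let $t\geq3$, and let $H$ be the complete bipartite graph with sides $\{I,I'\}$ and $\{I_1,\dots,I_t\}$. Let $H_k$ arise by deleting $I_k$. The set $V$ is prime, so (b) fails. We claim that Eq.~\eqref{eq:decomp} nevertheless holds if $(|I|-1)(|I'|-1)\leq t-2$.

Take $w$ in its right side. Let $D_j$ be the set of distributions on $I\times I'$ that extend to a distribution on $I\times I'\times I_j$ with the tables of $w$ on both edges at $I_j$. These sets are convex, and any $t-1$ of them intersect. Their members have fixed marginals on $I$ and $I'$, so they lie in an affine space of dimension $(|I|-1)(|I'|-1)\leq t-2$. By Helly's theorem, all $D_j$ have a common member. Extending it to $I_1,\dots,I_t$, conditionally independently, shows that $w\in\MC^H$.

It also follows that no facet involves all of $\{I_1\},\dots,\{I_t\}$. For $|I|=|I'|=2$, the facets of this polytope were determined by Pironio \cite{Pir}.
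\end{example}

\section{Conclusion and discussion}
\label{sec:con}

We showed that a splitting subedge is the only reason for two hyperedges to share no facet of $\MC^H$. This determines all decompositions of $\MC^H$ into two parts. The same holds for any fixed number of hyperedges or parts, once the blocks exceed a size that does not depend on $H$. The following questions remain open.
\begin{itemize}
\item What is the least block size for which Theorem~\ref{thm:facet} holds for a given $t$? It lies between $1+\sqrt{t-1}$ and $8^t$.
\item Which triples of hyperedges share a facet when all blocks have size two? Example~\ref{eg:helly} shows that subedges are no longer the only obstructing separators.
\item Is there an analogue of Corollary~\ref{cor:MP} for hypergraphs that are not downward-closed? Our inequality \eqref{eq:G} uses subsets of hyperedges, which are then unavailable.
\end{itemize}

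\end{document}
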